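\documentclass[12pt]{article}
\usepackage{times}
\usepackage{a4}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pf}{\noindent{\bf Proof} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{titlepage}
\begin{center}
{\bf \Large Average cost control of skip-free Markov decision processes on infinite trees}

\vspace{2cm}

\begin{quote}
We study Markov decision processes that are skip-free on an infinite tree
generated by finitely many types of node and, more generally, one-exit recursive
Markov decision processes. Costs depend only on the current type and action.
We make no assumption of stability, recurrence or communication. We assume only
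that the model is {\em non-critical}: under no deterministic policy depending on the type alone
is the first passage time towards the root almost surely finite with infinite mean.
This holds for almost all values of the transition probabilities.
For such models we prove that the pathwise and expected upper average cost criteria
have the same optimal value, and we give an algorithm that, for rational data,
computes this value to any prescribed accuracy. The value is that of an optimal
stopping problem whose terminal payments are given by finitely many linear
programmes over measures. The algorithm always terminates, but we obtain no bound
on its running time. For critical models the two criteria can differ.
\end{quote}
\end{center}

\vfill
\noindent{\small KEYWORDS: Markov decision processes, Average cost, Skip-free processes,
Recursive models, Branching processes, Queueing}
\end{titlepage}

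\section{Introduction} \label{sec:intro}

The average cost problem for a finite Markov decision process (MDP) can be solved
whatever the chain structure of its policies. Much less can be done when the
state space is infinite. Computational methods then generally rely on conditions
that make good policies stable, so that a large finite model approximates the infinite one.

Collins (2013) introduced MDPs that are {\em skip-free on a tree}: each transition
leads either to the parent of the current node or into its subtree.
For finite trees he showed that, given a trial value of the average cost, the optimality
equations can be solved in one sweep, because the passage from a node to its parent is summarised by a single number.
His leading example is a multi-class queue with pre-emptive last-come-first-served
service and a finite buffer. Its state is a stack of jobs, and the size of the tree is
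exponential in the capacity.

Here we remove the buffer. The tree becomes infinite but keeps a finite description,
and we ask whether the optimal average cost can be computed from that description.
The first passage method no longer applies, since a passage need not end.
A good policy may let the stack grow, so that expensive jobs are buried for ever.
It may also store cheap jobs that it has only some chance of reaching later.
The optimal cost can depend on the initial state, and can be irrational.
Our main result, Theorem~\ref{th:main}, is that it can nevertheless be computed to
any accuracy, provided the model is non-critical. For the queue, this means that
no assignment of service rates to classes gives a load of exactly one.

Earlier work on the control of infinite skip-free processes is one-dimensional
(Wijngaard and Stidham 1986, Stidham and Weber 1989), while work on
tree-structured queues, such as Yeung and Sengupta (1994), concerns uncontrolled processes.
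Our model is known in computer science as a one-exit recursive MDP.
There are algorithms for optimising its termination probability (Etessami and Yannakakis 2015)
and its total reward when rewards are strictly positive (Etessami, Wojtczak and Yannakakis 2008),
and for almost sure reachability (Br\'azdil et al.\ 2008, 2011).
Long-run averages have been analysed for stack processes without control
(Esparza, Ku\v{c}era and Mayr 2005, Br\'azdil, Esparza and Ku\v{c}era 2005)
and without randomness (Chatterjee and Velner 2012).
We know of no earlier algorithm for the average cost when both are present.
The problem contains that of maximising a hitting probability, for which even the question
whether the value is one is listed as open by Etessami, Stewart and Yannakakis (2018).
Some form of the skip-free property is essential: if a passage may end in several
different states, then even the optimal termination probability cannot be approximated by any algorithm
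(Etessami and Yannakakis 2015).

The main idea is to label each job with the probability that it will ever be completed.
In terms of labelled jobs the balance equations for state-action frequencies become linear,
even when the process is transient. The outline then resembles that of the finite multichain theory
(Hordijk and Kallenberg 1979, de Alfaro 1997): find the components in which the process can remain,
compute the best average in each, and choose between them by optimal stopping.
Several tools are borrowed. The labels act like the promised values of Spear and Srivastava (1987).
The decomposition of a surviving run along its first infinite line of descent is familiar from branching processes and from
the work on uncontrolled stacks cited above. The cuts in Lemma~\ref{lem:pl} are an analogue, for functions, of the
deflation step of Kelmendi et al.\ (2018).

Section~\ref{sec:model} describes the model, and Section~\ref{sec:alg} the algorithm and the main theorem.
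Section~\ref{sec:var} discusses queues, hitting probabilities and the critical case.
The proof is in Section~\ref{sec:proof}.

\section{The infinite skip-free MDP model} \label{sec:model}

Let $\Gamma$ be a set of $n$ {\em types}. Each type $X$ owns a finite non-empty set $A(X)$ of actions,
and these sets are disjoint. Each action $a$ has a cost $c(a)$ and a probability distribution
$p(u|a)$ on words $u \in \Gamma^*$ of length at most $\ell$, where $\ell \ge 2$.
The words of positive probability are its {\em outcomes}.
The state $w_t \in \Gamma^*$ is a stack, with its top on the left.
In state $Xw$ the controller chooses $a \in A(X)$, and the next state is $uw$ with probability $p(u|a)$.
The empty stack $\epsilon$ is absorbing.

If each outcome of each $a \in A(X)$ is empty or ends in $X$, then every transition is to the parent
or into the current subtree of $\Gamma^*$. This is the model of Collins (2013) on an infinite tree.
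We also allow other outcomes, so that a job may change its class.

When $w_t = Xw$ we say that an {\em individual} of type $X$ is {\em exposed} at time $t$.
Its {\em children} are the symbols of the outcome that replaces it, and it is {\em completed}
when the stack first becomes $w$. Each child after the first is exposed just when the preceding child is completed.

Policies may be history dependent and randomised. A {\em rule} is a policy that chooses
the action according to the top type only. It is deterministic unless we call it randomised.
The model is {\em non-critical} if there is no rule under which some type is completed
with probability one but in infinite mean time.

By a decreasing affine transformation we replace costs by rewards $r(a) \in [0,1]$, to be maximised.
The empty stack earns reward $0$; any other behaviour at the root is obtained by placing
a type that is never completed at the bottom of the stack.
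Write $\bar r_T$ for the average of the first $T$ rewards, and define
\begin{equation} \label{eq:crit}
\begin{split}
V(w) &= \sup_\pi \E^\pi_w \liminf_{T} \bar r_T, \\
V'(w) &= \sup_\pi \liminf_{T} \E^\pi_w \bar r_T, \qquad
V''(w) = \sup_\pi \limsup_{T} \E^\pi_w \bar r_T .
\end{split}
\end{equation}
Thus $V$ corresponds to the pathwise upper average cost, and $V'$ to the criterion used by Collins.
Fatou's lemma gives $V \le V' \le V''$.

Let $I$ be a set of actions and $N$ a set of types. A part of a run is {\em admissible} for $(I,N)$
if it uses only actions in $I$, and every individual both exposed and completed in it has its type in $N$.
Let $s_X$ be the maximal probability that the stack $X$ is emptied admissibly.
We use the following result of Etessami and Yannakakis (2015), applied to the model restricted to $I$
in which types outside $N$, or without an action, are made absorbing.
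The vector $s$ is the least non-negative solution of
\[
s_X = \max_{a \in I \cap A(X)} \sum_u p(u|a) \prod_i s_{u_i} \quad (X \in N), \qquad s_X = 0 \quad (X \notin N),
\]
where an empty maximum is zero, and a single rule attains every $s_X$.
In particular $s$ is algebraic and can be computed.
Let $\Gamma_1 = \{X : s_X = 1\}$. To {\em clear} a symbol of $\Gamma_1$ means to complete it with this rule.
In a non-critical model the mean clearing times are finite. They solve a linear system,
and we write $c_0$ for a rational upper bound on them.

\section{The algorithm} \label{sec:alg}

We first describe the components in which the process can remain.
Given $I$, let $\Gamma_I$ be the set of types that own an action in $I$.
Let $C$ be the set of $X \in \Gamma_I$ such that, from the stack $X$, each type of $\Gamma_I$ can
be exposed with positive probability using actions in $I$. A type from which a member of $C$ can be exposed is itself in $C$.

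Let $N \subseteq \Gamma_I$ and $W \subseteq C$. A word is {\em clean} if it lies in $\Gamma_I^*$, and {\em guarded} if its
longest clean prefix contains a symbol of $W$. An action is guarded if all its outcomes are.
The {\em protection} $\pr(w)$ is $\infty$ if $w$ is guarded, and is otherwise the number of symbols of $C$
in the longest clean prefix of $w$. Informally, each symbol of $C$ gives one chance of staying in the component,
and a symbol of $W$ makes staying as nearly certain as we wish.

A {\em line} is a sequence $Y_0,\ldots,Y_m$ in $\Gamma_I$ together with, for each $j<m$, an action $a_j \in I \cap A(Y_j)$
and an outcome $u'_j Y_{j+1} u''_j$ of $a_j$, where each symbol of $u'_j$ can be completed with positive probability using $I$.
The stack beneath $Y_j$ is given by $z_0 = \epsilon$ and $z_{j+1} = u''_j z_j$.
Put $K = n\ell$. The line is {\em safe} if, whenever $\pr(z_j) < K$, we have $Y_j \in W$ and (for $j<m$) $a_j$ is guarded.

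Write $M_{aY}$ for the mean number of symbols $Y$ in the outcome of $a$.
The triple $(I,N,W)$ is a {\em component} if the following conditions hold.
\begin{itemize}
\item[(C1)] $C \ne \emptyset$, $\Gamma_I \setminus C \subseteq \Gamma_1$, and every outcome of every action in $I$ is clean or guarded.
\item[(C2)] If $W \neq \emptyset$, then for all $Y \in W$ and $X \in \Gamma_I$ there is a safe line from $Y$ to $X$,
which ends with $\pr(z_m) \ge K$ if $X \in N$.
\item[(C3)] If $W = \emptyset$, then $C \subseteq N$, and there are rational weights $x_a > 0$, for the actions $a \in I$ owned by types in $C$, with
$\sum_a x_a M_{aY} > \sum_{a \in I \cap A(Y)} x_a$ for all $Y \in C$.
\end{itemize}
These conditions are decidable. In particular, (C2) is a reachability question in a finite graph on the pairs $(Y_j, \min\{\pr(z_j),K\})$.

Under (C3), the {\em growth policy} chooses actions in $C$ in proportion to $x_a$ and clears all other symbols.
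Its mean matrix on $C$ is irreducible with spectral radius above one.
Hence it completes $Y \in C$ with an algebraic probability $q_Y < 1$.

Next we assign a rate to each component. A {\em cell} $z$ consists of a type $X$, a probability distribution $\alpha$ on $A(X)$, and a
{\em label} $\theta_{aui} \in [0,1]$ for each position $i$ of each outcome $u$ of each $a \in A(X)$.
For a function $\phi$ on $\Gamma \times [0,1]$, put
\begin{align*}
\theta(z) &= \sum_{a,u} \alpha_a \, p(u|a) \prod_i \theta_{aui}, \qquad r(z) = \sum_a \alpha_a \, r(a), \\
L\phi(z) &= \sum_{a,u,i} \alpha_a \, p(u|a) \Big( \prod_{l<i} \theta_{aul} \Big) \phi(u_i,\theta_{aui}) - \phi(X,\theta(z)).
\end{align*}
A label stands for a completion probability, so each child is counted with its probability of being exposed.
Let $Z$ be the compact set of cells with $\alpha$ supported on $I$ and $\theta(z) \le s_X$.
A {\em flow} is a probability measure $\mu$ on $Z$ such that $\int L\phi \, d\mu = 0$ for all continuous $\phi$.
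The {\em rate} is
\begin{equation} \label{eq:rate}
\rho(I,N) = \max \Big\{ \int r \, d\mu : \mu \mbox{ is a flow} \Big\},
\end{equation}
taken as $0$ if there is no flow.

Finally, each component makes {\em offers}, which are affine functions of the value $b \in [0,1]$ of the stack beneath the top symbol.
If $W \ne \emptyset$, it offers $o(b) = \rho(I,N)$ at each $Y \in W$.
If $W = \emptyset$, it offers $o(b) = q_Y b + (1-q_Y)\rho(I,N)$ at each $Y \in C$.
For a family $h = (h_X)$ of non-decreasing maps of $[0,1]$ into itself, write $h_u = h_{u_1} \circ \cdots \circ h_{u_k}$,
with $h_\epsilon$ the identity, and define
\begin{equation} \label{eq:F}
(Fh)_X(b) = \max \Big\{ \max_{o \ \mathrm{offered\ at}\ X} o(b), \; \max_{a \in A(X)} \sum_u p(u|a) \, h_u(b) \Big\}.
\end{equation}
The iterates $f^k = F^k 0$ are $1$-Lipschitz and increase uniformly to the least fixed point $f^*$ of $F$.
Put $U(w) = f^*_w(0)$.

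\medskip
\noindent{\bf Algorithm} (input: a model, a stack $w$ and a rational $\varepsilon>0$)

\medskip
\noindent 1. \underline{Initialisation}: List all components.

\medskip
\noindent 2. \underline{Rates}: For each component, run the two searches of Lemma~\ref{lem:rate} until they enclose
$\rho(I,N)$ in a rational interval of length at most $\varepsilon/2$. Form $F$ with the lower end points in place of the rates.

\medskip
\noindent 3. \underline{Iteration}: For $k = 1,2,\ldots$ compute $f^k_w(0)$. Test whether there is a family $h$ of continuous non-decreasing
maps, each with at most $k$ linear pieces, such that $Fh \le h$ and $h_w(0) \le f^k_w(0) + \varepsilon/2$.

\medskip
\noindent 4. \underline{Termination}: When the test succeeds, return $f^k_w(0)$.

\medskip
\noindent The test is a first order sentence about real numbers, and so is decidable (Tarski 1951).

\begin{theorem} \label{th:main}
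Consider a non-critical model, as defined in Section~\ref{sec:model}, with rational data. Then for every stack $w$:\\
(i) $V(w) = V'(w) = V''(w) = U(w)$.\\
(ii) The algorithm terminates, and returns a number within $\varepsilon$ of this common value.
\end{theorem}

\noindent{\bf Remarks}
(1) Flows describe transient behaviour. Suppose $X$ has reward $0$ and becomes $XXXG$ or $\epsilon$ with equal probabilities,
while $G$ has reward $1$ and becomes $\epsilon$. Give $G$ the label $1$ and $X$ the label $\theta = (\sqrt5-1)/2$.
Balance requires mass $\theta^3/2$ on $G$ for each unit of mass on $X$, so this flow has mean reward $1 - 2/\sqrt5$.
(2) Flows also describe stored rewards. Suppose instead that $X$ has one action with outcome $XG$, and another with
equally likely outcomes $\epsilon$ and $R$, where $R$ becomes $XR$, and again only $G$ is rewarded.
The first action, with label $1/2$, gives a flow with mean reward $1/3$. It is approached by storing many symbols $G$
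and then gambling on reaching them. The gamble has frequency zero, and this is why components are needed as well as flows.

\section{Queueing, stopping and critical models} \label{sec:var}

\subsection{Queueing models}

Consider the queue of Collins (2013) with an unlimited buffer. Jobs of class $k$ arrive at rate $\lambda_k>0$,
pre-empt the job in service, and are served at rate $\mu_k(a)>0$.
After uniformisation at rate $\Lambda$, type $k$ becomes $\epsilon$ with probability $\mu_k(a)/\Lambda$,
becomes $jk$ with probability $\lambda_j/\Lambda$, and is otherwise unchanged.
The empty queue is a further type that is never completed.
The model is non-critical when $\sum_k \lambda_k/\mu_k(d(k)) \ne 1$ for every rule $d$.
Theorem~\ref{th:main} then applies whether all, some or none of the rules are stable.
It covers costs that depend on the class in service and the action, but not unbounded holding costs.

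\subsection{Hitting probabilities}

Suppose the only offer is the constant $1$, made at a target type. Then $U(w)$ is the maximal probability of exposing that type.
One inequality holds because $U(w_t)$ is a supermartingale, and the other follows from the induction at the end of Lemma~\ref{lem:lower}.
Lemma~\ref{lem:pl}, which shows that step 3 terminates, does not use non-criticality.
So steps 3 and 4 approximate maximal hitting probabilities in every model with rational data.

\subsection{Critical models}

Let $R$ become $PR$ or $QR$, let $P$ become $PP$ or $\epsilon$, and let $Q$ become $QQ$ or $\epsilon$, always with equal probabilities.
Take the rewards of $R$, $P$, $Q$ to be $1/2$, $1$, $0$. This is a simple random walk rewarded according to its sign.
By symmetry $V'(R) = 1/2$, whereas the arcsine law and the Hewitt--Savage zero-one law give $V(R)=0$.
Thus part (i) of the theorem fails without non-criticality.

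Critical models are exceptional. Fix the outcomes, and suppose a rule completes $X$ almost surely but in infinite mean time.
Then its mean matrix $M$, on the types generated by $X$, has spectral radius one, so $\det(\mathrm{Id} - M) = 0$.
This polynomial in the transition probabilities is not identically zero: $M$ is nilpotent if each type puts all its mass
on the first outcome of a shortest completion. Hence the critical models form a null set.

\section{Proof of Theorem \ref{th:main}} \label{sec:proof}

Lemmas~\ref{lem:flow} and \ref{lem:upper} show that $V'' \le U$.
Lemma~\ref{lem:class} reduces flows to the two kinds illustrated in the remarks above.
We use it to compute the rates (Lemma~\ref{lem:rate}) and to show that $U \le V$ (Lemmas~\ref{lem:restart} and \ref{lem:lower}).
Lemma~\ref{lem:pl} deals with the stopping problem.

\begin{lemma} \label{lem:flow}
Fix $(I,N)$. Consider a sequence of controlled runs, each with a possibly random initial stack of length at most $H$,
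and with a stopping time $\tau$ of finite mean that does not exceed the emptying time.
Let $B$ be the event that the run up to $\tau$ is not admissible.
If $(H + 1 + \E[\tau;B])/\E\tau \to 0$ along the sequence, then
\[
\limsup \; \E\Big[\sum\nolimits_{t<\tau} r(a_t)\Big] \Big/ \E\tau \le \rho(I,N).
\]
\end{lemma}

\pf Let the individual exposed at time $\tau$, if any, take an extra action {\em stop}, which contributes nothing to the sums defining
$\theta(z)$, $r(z)$ and $L\phi(z)$.
Give each individual an address $\iota$. For a symbol of the initial stack, this consists of that stack and the position in it.
If $\iota$ takes action $a$ with outcome $u$, its $i$th child has address $\iota aui$.

Let $P_\iota$ be the probability that $\iota$ is exposed by time $\tau$. Conditional on this event, let $\alpha^\iota$ be the law of its action and
$\theta_\iota$ the probability that it is completed by time $\tau$. Put $\theta_\iota=0$ if $P_\iota=0$. The chain rule gives
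\[
P_{\iota aui} = P_\iota \, \alpha^\iota_a \, p(u|a) \prod_{l<i} \theta_{\iota aul}, \qquad
\theta_\iota = \sum_{a,u} \alpha^\iota_a \, p(u|a) \prod_i \theta_{\iota aui}.
\]
So the cell $z_\iota$ formed from $\alpha^\iota$ and the $\theta_{\iota aui}$ has $\theta(z_\iota) = \theta_\iota$.
Give it mass $P_\iota/\E\tau$. The total mass tends to one, and the integral of $r$ is the ratio in the statement.
In $\sum_\iota P_\iota L\phi(z_\iota)$ all terms cancel except those of the initial symbols, so the integral of $L\phi$ tends to zero.

An exposed individual of type $X$ is completed admissibly with probability at most $s_X$.
Hence the integrals of $(\theta(z)-s_X)^+$, and of the weight on actions outside $I$ including {\em stop},
are at most $(1+\E[\tau;B])/\E\tau$. Every weak limit of these measures is therefore a flow. \epf

\begin{lemma} \label{lem:upper}
$V''(w) \le U(w)$ for every stack $w$.
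\end{lemma}

\pf Fix a policy. Say that a run has {\em limit} $(I,N)$ if the stack never empties, $I$ is the set of actions used infinitely often,
and $N$ is the set of types of which infinitely many individuals are completed.
Fix $(I,N)$ for which this event $\Omega$ has positive probability.
Let $O$ be the set of admissible runs with limit $(I,N)$, and $O_t$ the event that the run from time $t$ onwards lies in $O$.
Then $O_t$ increases to $\Omega$.
Put $\val(w') = \sup_\pi \PP^\pi_{w'}(O)$. By L\'evy's zero-one law, $\val(w_t) \to 1$ almost surely on $\Omega$.

We claim that $(I,N,W)$ is a component, where $W = \{Y : \val(Y) = 1\}$.
A run in $O$ exposes every type in $\Gamma_I$, so $\val(Y) = 0$ for $Y \notin C$.
Also $\val(\epsilon)=0$, and $\val(Yw')=0$ for $Y \notin \Gamma_I$.
Splitting according to whether the top symbol is completed gives
\begin{equation} \label{eq:val}
\begin{split}
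\val(Yw') &\le \val(Y) + s_Y, \\
1-\val(Yw') &\ge (1-\val(Y))(1-\val(w')).
\end{split}
\end{equation}
It follows that there is $\kappa \in (0,1)$ with $1 - \val(w') \ge \kappa^{\pr(w')}$ for all $w'$.
So $\pr(w_t) \to \infty$ on $\Omega$, and $C \neq \emptyset$.
Every outcome of every action in $I$ occurs infinitely often, almost surely on $\Omega$. It must be clean or guarded,
as otherwise it leaves protection at most $\ell$.
Every type of $\Gamma_I$ is exposed infinitely often, so the first inequality in (\ref{eq:val}) gives
$s_Y = 1$ on $\Gamma_I \setminus C$, and $C \setminus W \subseteq N$. This proves (C1).

For (C2), take $Y \in W$. Call a time {\em bad} if the stack is $Y'z$ with $\pr(z)<K$, and either $Y' \notin W$ or the action chosen is not guarded.
At a bad time, either the present stack or, with probability bounded below, the next has protection at most $K+\ell$.
The conditional probability of missing $O$ is then bounded below.
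So a nearly optimal policy for $\val(Y)$ has a run in $O$ with no bad time.
In that run, the line of ancestors of any individual of type $X$ is safe.
If $X \in N$ we choose an individual that is completed. The stack $z_m$ beneath it then occurs in the run, and $\pr(z_m) \ge K$ because that time is not bad.

For (C3), suppose $W = \emptyset$, so that $C \subseteq N$, and suppose that the weights do not exist.
By linear programming duality there is a non-zero $e \ge 0$ on $C$ with $\sum_Y M_{aY} e_Y \le e_X$ for all $X \in C$ and $a \in I \cap A(X)$.
By irreducibility $e>0$. Actions in $I$ of types outside $C$ produce no symbol of $C$, since by (C1) the first such symbol could be exposed.
So the total $e$-weight of the stack is a non-negative supermartingale while actions in $I$ are used.
This contradicts $\pr(w_t) \to \infty$, and the claim follows.

Now $U(w_t)$ is a bounded supermartingale, with limit $U_\infty$. We show that $U_\infty \ge \rho(I,N)$ on $\Omega$.
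If $W \ne \emptyset$, this holds because a type in $W$ is exposed infinitely often.
If $W = \emptyset$, take $Y \in C \subseteq N$. Infinitely often $w_t = Yw'$ where $w'$ is a later state, and then
$U(w_t) \ge q_Y U(w') + (1-q_Y)\rho(I,N)$. Letting $t \to \infty$ gives the bound.

Finally, choose events $\Omega_t$, determined by the history to time $t$, with $\PP(\Omega_t \triangle O_t) \to 0$.
Choose $T_t \ge t^2$ along which $\E[\bar r_T;\Omega]$ tends to its upper limit.
Apply Lemma~\ref{lem:flow} to the run from time $t$, conditioned on $\Omega_t$ and stopped at time $T_t$ or on emptying.
Here $H = O(t)$, $\E\tau \sim T_t$ and $\E[\tau;B] = o(T_t)$. Therefore
\[
\limsup_T \E[\bar r_T;\Omega] \le \rho(I,N)\,\PP(\Omega) \le \E[U_\infty;\Omega].
\]
Runs that empty contribute nothing to the average. Summing over the finitely many limits gives
$\limsup_T \E \bar r_T \le \E U_\infty \le U(w)$. \epf

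For a trial value $g \in [0,1]$, call $S_T = \sum_{t<T} (r(a_t) - g)$ the {\em surplus}.
It plays the part of the $x$-revised cost in Collins (2013). Fix $(I,N)$. We define two ways of earning a surplus with actions in $I$.

A {\em pump} consists of the following.
\begin{itemize}
\item[(P1)] A randomised rule $\pi$ on a set of {\em side types} in $\Gamma_1$, which produces only side types and completes them in finite mean time.
Write $y(u)$ for the expected surplus earned by $\pi$ in completing a word $u$.
\item[(P2)] A set $D \subseteq N$ and, for each $X \in D$, a randomised choice of an action and of a factorisation $u'Yu''$ of its outcome.
Here $Y \in D$, the words $u'$, $u''$ consist of side types, and the chain $X \mapsto Y$ is irreducible.
Write $m_1$ and $m_2$ for the stationary means of $r(a)-g+y(u')$ and $y(u'')$.
\item[(P3)] A number $\theta$ with $0 < \theta \le \min_{X \in D} s_X$ and $m_1 + \theta m_2 > 0$.
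\end{itemize}

An {\em escape policy} attaches a label in $[0,1]$ to each symbol it creates.
It starts from one labelled symbol, drawn from a law $\nu$ on $\Gamma \times [0,1)$.
Call a symbol {\em live} if it does not lie beneath a label $0$. We require the following, almost surely.
\begin{itemize}
\item[(E1)] A live symbol of type $X$ has label at most $s_X$. Live symbols with labels below $1$ avoid any given $\nu$-null set.
An individual labelled $0$ has a child labelled $0$.
\item[(E2)] Given the initial labelled symbol $(X,\theta)$, the stack empties with probability $\theta$.
\item[(E3)] If the stack does not empty, then $S_T/T$ has a positive limit, and the longest string of consecutive live symbols labelled $1$ in $w_T$
has length $o(T)$. Moreover, either the stack always contains a label $0$, or the number of labels below $1$ tends to infinity.
\end{itemize}

\begin{lemma} \label{lem:class}
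If $0 \le g < \rho(I,N)$, then there is a pump or an escape policy.
\end{lemma}

\pf Take a flow $\mu$ with $\int (r-g)\,d\mu > 0$. The balance condition is an equality of measures, so it holds for bounded Borel $\phi$.
A cell with $\theta(z)=1$ has only children labelled $1$. Hence the restriction $\mu_<$ of $\mu$ to $\{\theta(z)<1\}$ satisfies
the balance condition on labels below $1$.

On $\{\theta(z)=1\}$, let $x$ be the row vector of masses of the types, $\pi$ the randomised rule obtained by averaging $\alpha$, and $M$ its mean matrix.
Balance gives $x = \sigma + xM$, where $\sigma$ counts the children of $\mu_<$ that are labelled $1$. Therefore
\begin{equation} \label{eq:split}
x = \sigma \sum\nolimits_{k \ge 0} M^k + x^\infty, \qquad x^\infty = x^\infty M \ge 0 .
\end{equation}
So $\pi$ has finite mean completion time on the types generated by $\sigma$. We take these as side types.
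Let $\tilde r(z)$ be $r(z)-g$ plus the sum of $y$ over the children labelled $1$, weighted as in $L$.
The surplus of $\mu$ is $\int \tilde r \, d\mu_<$ plus the surplus of $x^\infty$, and one of these terms is positive.

\medskip
\noindent{\em Case 1: $x^\infty$ has positive surplus.}
Replace $x^\infty$ by an extreme ray of the cone $\{x \ge 0: xM = x\}$ with positive surplus.
Let $D$ be a communicating class of its support that is not entered from the rest of the support.
Then $M$ restricted to $D$ has spectral radius one. Splitting the remaining coordinates as in (\ref{eq:split}), and using extremality,
shows that they count the descendants of $D$, and that these types have finite mean completion time. They are now the side types.
If every outcome used in $D$ contains exactly one symbol of $D$, we have a pump with $\theta = 1$.

Otherwise $\pi$ defines a critical non-singular branching process on $D$, so it completes every type of $D$ almost surely (Harris 1963).
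Let $e>0$ be the right eigenvector on $D$, extended by zero.
Suppose that every action used by $\pi$ on the support preserved the mean $e$-weight of the stack.
By Section~\ref{sec:model}, applied to this set of actions, some rule using only these actions completes $X \in D$ in finite mean time.
Optional stopping would give $e_X = 0$, which is false.
Since $\pi$ preserves the mean weight on average, some action that it uses must increase the mean weight.

Raise the probability of that action slightly. The process becomes supercritical on $D$, with completion probabilities $\theta_X < 1$.
These tend to $1$ as the change tends to zero, since they are lower semicontinuous.
Use them as labels, with label $1$ off $D$.
The mean matrix weighted by exposure has right eigenvector $(1-\theta_X)$ on $D$, with eigenvalue one.
So it has a non-negative left eigenvector for that eigenvalue, which defines a flow.
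As the change tends to zero, this vector, normalised, tends to a multiple of $x^\infty$, because the eigenvalue one of $M$ on the support is simple.
For a small change the new flow has positive surplus, and in its decomposition (\ref{eq:split}) the second term vanishes. We are then in Case 2.

\medskip
\noindent{\em Case 2: $\int \tilde r \, d\mu_< > 0$.}
Define a policy as follows. An individual $(X,\theta)$ with $\theta<1$ draws a cell from $\mu_<$, conditioned on having type $X$ and $\theta(z)=\theta$.
The cell gives the law of its action and the labels of its children. Individuals labelled $1$ follow $\pi$ and pass on the label $1$.

Define also the {\em spine chain} on cells. From $z$ it selects $(a,u,i)$ with probability
\[
\alpha_a \, p(u|a) \Big( \prod_{l<i} \theta_{aul} \Big) \frac{1-\theta_{aui}}{1-\theta(z)},
\]
and then draws a cell for child $i$. These probabilities sum to one, and balance says that $\nu = (1-\theta)\mu_<$ is stationary.
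By ergodic decomposition and rescaling, we may assume that $\nu$ is an ergodic probability measure,
while $\mu_< = \nu/(1-\theta)$ is still finite and balanced, with $\int \tilde r \, d\mu_< > 0$.
Let $\theta_j$ be the label after $j$ steps of the stationary chain. Let $\zeta_j$ be the product of the labels to the right of the child selected at step $j$.

Suppose first that $\zeta_1 = 1$ almost surely. Then each outcome has at most one label below $1$, and by balance of total mass it has exactly one.
Under $\mu_<$ this label has conditional mean $\theta(z)$ and the same distribution as $\theta(z)$, so it equals $\theta(z)$.
By ergodicity it is a constant $\theta$. If $\theta>0$, average the choices of action and factorisation over the cells of each type.
This gives a stationary chain on types with $m_1 + \theta m_2 > 0$, and one of its recurrent classes gives a pump.

In the remaining cases either $\zeta_1<1$ with positive probability, or $\theta_j = 0$ almost surely. Hence
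\begin{equation} \label{eq:decay}
\E \Big[ \zeta_1 \cdots \zeta_j \, \frac{\theta_j}{1-\theta_j} \Big] \longrightarrow 0.
\end{equation}
Indeed $\zeta_1\cdots\zeta_j\theta_j \to 0$ by ergodicity, while the variables $1/(1-\theta_j)$ are integrable and identically distributed.

Consider the {\em tilted} branching process in which a cell with $\theta(z)>0$ selects $(a,u)$ with probability
$\alpha_a p(u|a) \prod_i \theta_{aui} / \theta(z)$. Let $\mathcal K$ be its mean operator on cells with $\theta(z)<1$.
Multiplying the weights along a line of descent shows that the total mass of $(\theta\mu_<)\mathcal K^j$ is the expectation in (\ref{eq:decay}).
So the tilted process dies out almost surely.
On finite family trees, the law under the policy is $\theta$ times the tilted law, where $\theta$ is the label of the root.
This proves (E2), and shows that the tilted process is the true process conditioned on completion.
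Property (E1) follows from balance and the definition of $Z$.

On survival, the individuals that are exposed but never completed therefore follow the spine chain.
The run is a sequence of {\em blocks}, each consisting of one such individual and the conditionally independent finite trees to the left of the next one.
This sequence is stationary and ergodic.
Let $\sigma'$ be the mean measure of the roots of those finite trees in one block that have labels below $1$.
A completed child either has a completed parent or lies to the left of a child that is never completed.
So balance gives $\theta\mu_< = \sigma' + (\theta\mu_<)\mathcal K$, and by (\ref{eq:decay}) $\theta\mu_< = \sum_j \sigma'\mathcal K^j$.

Thus the individuals of a block with labels below $1$ have mean measure $\nu + \theta\mu_< = \mu_<$.
Their actions and exposed children have the unconditioned weights, since the two terms correspond to non-completion and completion.
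Adding the descendants labelled $1$, we find that a block has finite mean length, and mean surplus $\int \tilde r\,d\mu_< > 0$.
By the ergodic theorem $S_T/T$ has a positive limit, and the $j$th block has length $o(j)$.

If the spine labels are $0$, only symbols of the current block are live.
Otherwise the steps with $\zeta_j<1$ have positive density. Each leaves a label below $1$ on the stack for ever,
and the largest gap between them among the first $j$ steps is $o(j)$. In either case (E3) holds. \epf

\begin{lemma} \label{lem:rate}
There are searches that produce rational upper bounds and rational lower bounds, both converging to $\rho(I,N)$.
\end{lemma}

\pf The probability measures on $Z$ form a weakly compact convex set. By the minimax theorem,
\[
\rho(I,N) = \max \Big\{ 0, \; \inf_\phi \, \max_{z \in Z} \, \big( r(z) + L\phi(z) \big) \Big\}.
\]
By uniform approximation it suffices to take each $\phi(X,\cdot)$ to be a rational polynomial.
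The inner maximum can then be compared with any rational number by Tarski's procedure. This gives the upper bounds.

For the lower bounds, start from $0$ and search over rational $g \in [0,1]$ for either of two objects.
The first is a finitely supported flow with mean reward above $g$.
For a given size of support, its existence is decidable by Tarski's procedure.
A pump gives such a flow, with label $\theta$ on the selected symbols and label $1$ on the others.

The second object is a {\em certificate}. It uses only the labels $0$, $q$ and $1$, for a rational $q \in (0,1)$.
For a labelled stack $w$, let $\omega(w)$ be the product of its labels. Let $R(w)$ be the sum, over its positions, of the product of the labels above that position. Then
\[
R(ww') = R(w) + \omega(w)R(w').
\]
A certificate consists of a non-empty set $Q \subseteq \Gamma \times \{0,q\}$ and, for each $\xi \in Q$, a policy started from $\xi$
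with a bounded stopping time $\tau \ge 1$, not exceeding the emptying time. The policy uses actions in $I$ and labels the symbols that it creates.
Live symbols labelled $q$ must have types in $N$, live symbols labelled $1$ must have types in $\Gamma_1$, and an individual labelled $0$ must have a child labelled $0$.
Every live symbol of $w_\tau$ must belong to $Q$ or have label $1$. Finally we require
\begin{equation} \label{eq:cert}
\E\,\omega(w_\tau) \le \omega(\xi), \qquad \E\,[\,S_\tau - c_0 R(w_\tau)\,] \ge 0 .
\end{equation}
For given $g$, $q$ and bound on $\tau$ there are finitely many histories, so the existence of a certificate is decidable.

A certificate proves that $\rho(I,N) \ge g$. To see this, start from some $\xi \in Q$ and proceed in stages.
If the top symbol is in $Q$, run its policy until $\tau$. If it has label $1$, clear it. The resulting run is admissible.
Let $R_1 \le R$ be the part of $R$ contributed by positions labelled $1$.
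At the ends of the stages, $S - c_0R_1$ is a submartingale and $\omega$ is a supermartingale, by (\ref{eq:cert}) and the choice of $c_0$.
So the stack empties with probability at most $q$, and the first $k$ stages have non-negative expected surplus and a finite mean duration of at least $k(1-q)$.
Lemma~\ref{lem:flow} now gives $\rho(I,N) \ge g$.

By Lemma~\ref{lem:class}, it remains to turn an escape policy into a certificate.
Replace every label in $(0,1)$ by $q$, and let $Q$ be the set of the resulting pairs that have positive $\nu$-measure.
For $\xi \in Q$, run the escape policy with $\nu$ conditioned on $\xi$.
Choose $q<1$ larger than all the resulting emptying probabilities.
By (E3), on survival we have $R(w_T) = o(T)$ and $\omega(w_T) \to 0$.

For $B > c_0/q$, let $\tau_B$ be the first time before emptying at which $S_t + B < c_0R(w_t)/q$, or $\infty$ if there is none.
Then $\PP(\tau_B<\infty) \to 0$ as $B \to \infty$.
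Let $\tau$ be the least of $T$, $\tau_B$ and the emptying time.
Since $R(w_{t+1}) \le R(w_t)/q + \ell$, we always have
\[
S_\tau - c_0R(w_\tau) \ge -B - c_0\ell - 1 .
\]
As $T \to \infty$, the left side tends to infinity on the event of survival with $\tau_B = \infty$.
Also $\limsup_T \E\,\omega(w_\tau)$ is at most the emptying probability plus $\PP(\tau_B<\infty)$, and $\omega(w_\tau)=0$ if $\xi$ has label $0$.
Taking first $B$ and then $T$ large gives (\ref{eq:cert}). \epf

To use a pump repeatedly we must be able to return to it. This may carry a risk of leaving the component,
and the next lemma shows that the risk can be reduced to $\delta$ with effort polynomial in $1/\delta$.
A step is {\em active} unless it is spent in clearing a symbol of $\Gamma_I \setminus C$.

\begin{lemma} \label{lem:restart}
For each component there are constants $\gamma \in (0,1)$ and $B$ with the following property.
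For each $X \in \Gamma_I$, each integer $k \ge 1$ and each initial stack $w$, there is a policy that ends by exposing $X$,
over a stack of protection at least $k$ if $X \in N$, except on a failure event of probability at most $\gamma^{\pr(w)} + 2^{-k}$.
The expected number of active steps until success or failure is at most $B^k$.
\end{lemma}

\pf The policy fails if the stack empties or a type outside $\Gamma_I$ is exposed.
Except when following a prescribed finite sequence of actions and outcomes, it clears any exposed symbol of $\Gamma_I \setminus C$.

Suppose $W = \emptyset$, so that all outcomes are clean. From an exposed symbol of $C$, make a {\em trial} as follows.
Run the growth policy until that symbol is completed, or until the stack holds more than $k$ of its descendants in $C$, with one of them on top.
In the second case, try to follow a fixed sequence that exposes $X$ from the top symbol.
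With $e$ the right eigenvector of the growth policy, the $e$-weight of the stack has bounded increments and uniformly positive drift at active steps.
So a trial takes $O(k)$ active steps on average, and succeeds with probability at least $1-\gamma$, for some $\gamma<1$ independent of $k$.
Repeat trials from the current stack. Failure requires at least $\pr(w)$ unsuccessful trials, and the result follows.

Now suppose $W \ne \emptyset$. To {\em recover} means to make trials until some type of $W$ is on top, where a trial
now follows a fixed sequence that exposes a type of $W$ from a symbol of $C$.
Recovery takes $O(1)$ active steps on average. By (C1), recovery from a stack $w'$ fails with probability at most $\gamma^{\pr(w')}$, for a constant $\gamma<1$.

From $Y \in W$ we make an {\em attempt}, based on the safe line from $Y$ to $X$.
Cut the line at the steps where $u''_j$ is neither clean nor guarded.
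On each resulting segment, $\pr(z_j)$ starts below $\ell$, never decreases, and at each step rises by less than $\ell$ or becomes infinite.
Call a segment {\em risky} if it contains an index with $K \le \pr(z_j) < \infty$.
Up to and including the first such index, the protection takes at least $n+1$ values.
So the segment contains indices $j<j'$ with $Y_j = Y_{j'}$ and $\pr(z_j) < \pr(z_{j'}) < \infty$, the protection being below $K$ before $j'$.
This part of the line is a loop. Its types $Y_j,\ldots,Y_{j'}$ are in $W$, its actions are guarded, and each circuit adds to the protection.

Let there be $m$ risky segments. Repeat the loop in the $i$th of them $k_i = G^{m+1-i}k$ times, where $G$ is an integer constant to be chosen.
The attempt follows the lengthened line, completing each word $u'_j$ by a fixed sequence.
At the first outcome that differs from the intended one, it stops and recovers.
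A successful attempt ends as required, by (C2).

By safety and (C1), a deviation either leaves infinite protection, or occurs after the loops of some risky segment $i$ and leaves protection at least $k_i$.
After those loops, $O(1+k_{i+1}+\cdots+k_m)$ steps remain, each having its intended outcome with probability bounded below.
Hence, for a constant $B_1$ independent of $G$,
\[
\frac{\PP(\mbox{attempt leads to failure})}{\PP(\mbox{attempt succeeds})}
\le \sum_{i=1}^m \gamma^{k_i} B_1^{\,1+k_{i+1}+\cdots+k_m} \le 2^{-k},
\]
provided $G$ is large. An attempt has length $O(k)$ and succeeds with probability at least $2^{-O(k)}$.
Recovering from $w$, and then repeating attempts until success or failure, gives the result. \epf

\begin{lemma} \label{lem:lower}
$U(w) \le V(w)$ for every stack $w$.
\end{lemma}

\pf Fix a component, and let $0 \le g < \rho(I,N)$ and $\delta>0$. We first show that, from every stack of sufficiently high protection,
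some policy achieves $\liminf \bar r_T \ge g$ with probability at least $1-\delta$.

The policy proceeds in rounds. Round $j$ begins by applying Lemma~\ref{lem:restart} with $k_j = k_0 + \lceil B_2 \log j \rceil$.
As we shall see, if the round ends then it leaves protection at least $k_j$.
Choose $B_2$, and then $k_0$, so large that the failure probabilities sum to less than $\delta$ when the initial protection is at least $k_0$.
There are two cases, by Lemma~\ref{lem:class}.

Suppose there is an escape policy. Fix a type $X$ of positive $\nu$-measure.
Each round exposes $X$ and runs the escape policy, with $\nu$ conditioned on $X$.
If $X \notin N$, its label is $0$ and it is never completed.
Otherwise it is completed with a fixed probability less than one, and the next round then starts with protection at least $k_j$.
So, in the absence of failure, some round almost surely lasts for ever, and (E3) applies.

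Suppose there is a pump. Each round exposes a fixed $X \in D$.
If $m_2<0$ then $m_1>0$, and we follow the chain in (P2) for ever, completing the words $u'$ by $\pi$. So assume $m_2 \ge 0$.
Choose $\theta' \in (0,\theta)$ with $m_1 + \theta' m_2 > 0$.
Choose $H$ such that each type of $D$ can be completed admissibly within $H$ steps with probability at least $\theta'$.

In round $j$, after exposing $X$, make a {\em descent} of $n_j = j^d$ steps of the chain, completing the words $u'$ by $\pi$.
The integer $d \ge 3$ is chosen below. The words $u''$ form a {\em pile}.
Then try for at most $H$ steps to complete the last selected symbol, stopping at once if an outcome is not clean. This ends the round.
Whenever a pile is exposed, at once or in a later round, {\em harvest} it by completing the whole pile with $\pi$.
In all other respects, including the calculation of protection, piles are ignored.
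By (C1) the round leaves protection at least $k_j$.

Completion times under $\pi$ have finite variance, since they are total sizes of subcritical branching processes with bounded offspring.
By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely the $j$th descent has surplus $(m_1+o(1))n_j$,
the harvest of the $j$th pile, if it occurs, has surplus $(m_2+o(1))n_j$, and both have duration $O(n_j)$.
Each pile is harvested at once with conditional probability at least $\theta'$.
By Azuma's inequality, the sum of $n_i$ over those $i<j$ for which this happens is almost surely at least $(\theta'-o(1))\sum_{i<j} n_i$.

Call all steps outside descents and harvests {\em overhead}.
By Lemma~\ref{lem:restart}, the expected number of active overhead steps in the first $j$ rounds is bounded by a polynomial in $j$ that does not depend on $d$.
Each creates at most $\ell$ symbols, and clearing a symbol takes mean time at most $c_0$, so the same holds for all overhead steps.
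For large $d$, Markov's inequality and the Borel--Cantelli lemma show that their number is almost surely $O(j^d)$.
Late harvests do no harm, because $m_2 \ge 0$. Thus, in the absence of failure, at every time $T$ in round $j$
\[
S_T \ge (m_1 + \theta' m_2 - o(1)) \sum_{i<j} i^d - O(j^d).
\]
This tends to infinity, so $\liminf \bar r_T \ge g$.

It follows that $V(w) \ge \rho(I,N)$ if $\pr(w)=\infty$, and that $V(w) \ge \rho(I,N) - o(1)$ uniformly as $\pr(w) \to \infty$.
If $W=\emptyset$ and $Y \in C$, run the growth policy from $Yw$ until $Y$ is completed or the stack holds $k$ of its descendants in $C$.
Letting $k \to \infty$ gives $V(Yw) \ge q_Y V(w) + (1-q_Y)\rho(I,N)$.
Hence $V(Xw) \ge o(V(w))$ for every offer $o$ at every type $X$.
Clearly also $V(Xw) \ge \sum_u p(u|a) V(uw)$ for $a \in A(X)$.
By induction on $k$, these inequalities give $V(Xw) \ge f^k_X(V(w))$ for all $X$ and $w$. Therefore $V(w) \ge f^*_w(0) = U(w)$. \epf

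It remains to bound $f^*$ from above. Iterating $F$ from the constant $1$ does not suffice, since $F$ may have many fixed points.

\begin{lemma} \label{lem:pl}
Take any model, critical or not, with finitely many offers $qb+(1-q)\rho$, where $0 \le q<1$ and $0 \le \rho \le 1$.
Then $f^*$ is a uniform limit of continuous, non-decreasing, piecewise linear families $h$ with $Fh \le h$.
\end{lemma}

\pf Let $\mathcal F$ be the class of non-decreasing maps $\psi$ of $[0,1]$ into itself such that
\[
\psi(\lambda b) \ge \lambda \psi(b), \qquad \psi(\lambda b + 1-\lambda) \le \lambda \psi(b) + 1-\lambda \qquad (\lambda, b \in [0,1]).
\]
It contains the non-decreasing affine maps of $[0,1]$ into itself, and is closed under composition, maxima, minima, averages and limits.
For $b<b'$ its members satisfy
\begin{equation} \label{eq:slope}
\psi(b') - \psi(b) \le (b'-b) \min \Big\{ \frac{\psi(b)}{b}, \; \frac{1-\psi(b)}{1-b} \Big\},
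\end{equation}
where the first ratio is omitted if $b=0$. So they are $1$-Lipschitz, and can have slope one on an interval only by being the identity there.

Let $\mathcal H$ be the set of piecewise linear $h \in \mathcal F^\Gamma$ with $Fh \le h$.
It contains the constant $1$, and is closed under finite minima and under $F$.
So its infimum $f$ is a uniform limit of members of $\mathcal H$, and $Ff = f \ge f^*$. We must show that $f = f^*$.

\medskip
\noindent{\em Step 1: cuts.} Take $h \in \mathcal H$, $E \in (0,1)$, and finitely many constraints, each requiring some coordinate
to be at most $E + \sigma(b-E)^+$ on $[0,c]$, where $\sigma, c \in [0,1]$.
The largest member of $\mathcal F$ that satisfies such a constraint equals the bound on $[0,c]$, and continues linearly with the slope in (\ref{eq:slope}).
It is a maximum of at most three affine members of $\mathcal F$.
Let $\hat h$ be the minimum of $h$ and these functions in the relevant coordinates.
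If $F\hat h$ satisfies the constraints, then $\hat h \in \mathcal H$, because $F\hat h \in \mathcal F^\Gamma$ and $F\hat h \le Fh \le h$.

We record a special case. Let $v \in (0,1]$, $J \subseteq \Gamma$ and $\sigma \in [0,1]^J$, and write $\sigma_u = \prod_i \sigma_{u_i}$.
Suppose that for each $X \in J$, every offer has $o(v)<v$, and every action either has $\sum_u p(u|a) f_u(v) < v$,
or has all its outcomes in $J^*$ and satisfies $\sum_u p(u|a)\sigma_u \le \sigma_X$. Then there are $E<v$ and $\hat h \in \mathcal H$ with
\begin{equation} \label{eq:cut}
\hat h_X(b) \le E + \sigma_X (b-E)^+ \qquad (X \in J, \; b \le v).
\end{equation}
Indeed, take $E$ close to $v$ and $h$ close to $f$, so that the offers and the actions of the first kind have value at most $E$ at $v$.
For the other actions, $\hat h_u(b) \le E + \sigma_u(b-E)^+$ by induction on the length of $u$.

\medskip
\noindent{\em Step 2: shifts.} Write $x \oplus \delta = \min\{x+\delta,1\}$.
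We claim that for every word $u$, every $x \in [0,1]$ and every $\delta>0$, some $h \in \mathcal H$ satisfies
\begin{equation} \label{eq:shift}
h_u(x \oplus \delta) \le f_u(x) \oplus \delta .
\end{equation}
By closure under minima it is enough to treat a single symbol $Y$. Put $c = x \oplus \delta$.
If $f_Y(c) < f_Y(x)+\delta$, any $h$ close to $f$ will do. Otherwise $c = x+\delta$ and $f_Y$ is the identity on $[x,c]$.

In that case let $J$ be the set of types $X$ for which $f_X$ is the identity on a left neighbourhood of $c$.
Offers at these types have $o(c)<c$, since their slopes are below one.
If an action at $X \in J$ has $\sum_u p(u|a)f_u(c) = c$, then for every outcome $u$ the map $f_u$ has slope one just to the left of $c$, and so $u \in J^*$.
Now (\ref{eq:cut}), with $v=c$ and $\sigma=1$, gives $\hat h_Y(c) \le c$, as required.

\medskip
\noindent{\em Step 3: an extreme pair.} Suppose $f \ne f^*$.
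Let words act on pairs by $u \cdot (x,x^*) = (f_u(x), f^*_u(x^*))$, and let $\mathcal P$ be the closure of the set of pairs $u \cdot (b,b)$.
This set is compact and invariant, and $\Delta = \max_{\mathcal P} (x - x^*)$ is positive.
Among the pairs attaining $\Delta$, let $P = (v,v^*)$ have the largest first coordinate.

Suppose $X \cdot \xi = P$, where $\xi = (x,x^*) \in \mathcal P$. Call $a \in A(X)$ {\em steady} at $\xi$ if $u \cdot \xi = P$ for all its outcomes.
Any action with $\sum_u p(u|a)f_u(x) = v$ is steady. Indeed $\sum_u p(u|a)f^*_u(x^*) \le v^*$, so all the pairs $u \cdot \xi$ attain $\Delta$,
and their first coordinates have mean $v$.
Thus every other action has value below $v$ at $x$. So has every offer, since $o(x) - o(x^*) < \Delta$ and $o(x^*) \le v^*$.

Let $J = \{X : X \cdot P = P\}$. We shall prove that, for some $E<v$,
\begin{equation} \label{eq:two}
f_X(b) \le \max\{E,b\} \;\; (X \in J), \qquad X \cdot \xi = P \;\Rightarrow\; \xi = P \;\; (X \in \Gamma, \, \xi \in \mathcal P).
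\end{equation}
Let $J'$ be the set of types $X$ for which $X \cdot \xi = P$ has a solution $\xi = (x,x^*) \ne P$ in $\mathcal P$, with $x \ge v$ if $X \in J$.
For $X \in J'$, let $c_X$ be the largest first coordinate of any solution. It is attained by a solution other than $P$, and we call one such solution the {\em base} of $X$ as a member of $J'$.
The base of a member of $J$ is $P$. A type in both sets is considered once in each capacity.

Let $u$ be an outcome of an action that is steady at a base $\xi = (x,x^*)$.
Consider the longest suffix $u''$ of $u$ with $u'' \cdot \xi \ne P$.
If there is none, then $\xi = P$ and $u \in J^*$. Otherwise $u = u'Yu''$ with $u' \in J^*$ and $Y \cdot (u'' \cdot \xi) = P$. In that case either
\[
\mbox{(a)} \;\; Y \in J' \mbox{ and } f_{u''}(x) \le c_Y, \qquad \mbox{or} \qquad \mbox{(b)} \;\; Y \in J \mbox{ and } f_{u''}(x) < v .
\]
Only finitely many bases and words occur. So we can choose a small $\delta>0$, a level $E \in (0,v)$ and $h \in \mathcal H$ with three properties.
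First, at each base every offer and every action that is not steady has value at most $E$ at $x \oplus \delta$, when evaluated with $h$.
Second, $f_{u''}(x)+\delta \le E$ in case (b). Third, (\ref{eq:shift}) holds for all the $u''$ and $x$ that occur.

Cut $h$ by requiring $\hat h_X \le E$ on $[0,c_X \oplus \delta]$ for $X \in J'$, and on $[0,E]$ for $X \in J$.
In both (a) and (b) we get $\hat h_{Yu''}(x \oplus \delta) \le E$, and words in $J^*$ map $[0,E]$ into itself.
So $F\hat h$ satisfies the constraints, and $f \le \hat h$ by Step 1.
This gives the first part of (\ref{eq:two}). It also shows that $J'$ is empty, since $f_X(c_X) = v > E$ for $X \in J'$.
Any solution $\xi \ne P$ must now have $X \in J$ and $x<v$, which contradicts the first part. This proves (\ref{eq:two}).

\medskip
\noindent{\em Step 4: the extreme pair cannot be approached.}
By (\ref{eq:two}), the actions that are steady at $P$ have all their outcomes in $J^*$. Note that $v^*<1$, and for $X \in J$ put
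\[
\sigma_X = \inf_{b > v^*} \frac{f^*_X(b) - v^*}{b - v^*} \in [0,1].
\]
Then $f^*_u(b) - v^* \ge \sigma_u (b-v^*)$ for $u \in J^*$ and $b \ge v^*$. So $\sigma_X \ge \sum_u p(u|a)\sigma_u$ for each steady action.
Thus (\ref{eq:cut}) applies, and since $f_X(v) = v$ it forces $\sigma_X = 1$.
Together with the Lipschitz property, this gives $f^*_X(b) \ge b$ for all $b$ and all $X \in J$.

The sets $\mathcal P_\eta = \{(x,x^*) \in \mathcal P : x > v-\eta, \; x^* < v^*+\eta\}$ shrink to $P$ as $\eta \to 0$.
By compactness and (\ref{eq:two}), there is $\eta \in (0,\Delta/2)$ such that, for $(x,x^*) \in \mathcal P$,
the relation $X \cdot (x,x^*) \in \mathcal P_\eta$ implies $X \in J$ and $x>E$.
In that case $x \ge f_X(x)$ and $x^* \le f^*_X(x^*)$, so $(x,x^*) \in \mathcal P_\eta$ as well.
Being a neighbourhood of $P$ in $\mathcal P$, the set $\mathcal P_\eta$ contains some $u \cdot (b,b)$.
Removing the symbols of $u$ one at a time shows that it contains $(b,b)$. This is impossible, since $2\eta<\Delta$. Hence $f = f^*$. \epf

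\noindent{\bf Proof of Theorem \ref{th:main}}
(i) Lemmas~\ref{lem:upper} and \ref{lem:lower} give $U \le V \le V' \le V'' \le U$.

(ii) Step 1 is finite, and step 2 terminates by Lemma~\ref{lem:rate}.
Let $\tilde f^k$ and $\tilde U$ be formed with the lower end points in place of the rates.
Induction on $k$ shows that $f^k_X(b') \le \tilde f^k_X(b) + \varepsilon/2$ whenever $b' \le b + \varepsilon/2$.
So $\tilde U(w) \le U(w) \le \tilde U(w) + \varepsilon/2$.
The test in step 3 eventually succeeds, by Lemma~\ref{lem:pl} and the convergence of the iterates.
Any family $h$ that passes the test dominates all the iterates, so
\[
\tilde f^k_w(0) \le \tilde U(w) \le h_w(0) \le \tilde f^k_w(0) + \varepsilon/2 .
\]
The number returned is therefore within $\varepsilon$ of $U(w)$. \epf

\noindent{\bf Remark}
Non-criticality was used for two purposes: to make the mean clearing times finite, and to perturb a critical flow in Case 1 of Lemma~\ref{lem:class}.
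The bound $V'' \le U$ holds without it. We do not know whether the three values in (\ref{eq:crit}) can be computed for all critical models.
The complexity of the non-critical problem also remains open, because the termination proofs above rest on compactness.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Br\'azdil, T., Bro\v{z}ek, V., Forejt, V. and Ku\v{c}era, A. (2008). Reachability in recursive Markov decision processes, {\em Information and Computation} {\bf 206}, 520--537.
\item Br\'azdil, T., Bro\v{z}ek, V., Ku\v{c}era, A. and Obdr\v{z}\'alek, J. (2011). Qualitative reachability in stochastic BPA games, {\em Information and Computation} {\bf 209}; arXiv:1003.0118.
\item Br\'azdil, T., Esparza, J. and Ku\v{c}era, A. (2005). Analysis and prediction of the long-run behavior of probabilistic sequential programs with recursion, {\em Proc.\ FOCS 2005}.
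\item Chatterjee, K. and Velner, Y. (2012). Mean-payoff pushdown games, {\em Proc.\ LICS 2012}.
\item Collins, E. J. (2013). Models and algorithms for skip-free Markov decision processes on trees, arXiv:1309.4291.
\item de Alfaro, L. (1997). {\em Formal Verification of Probabilistic Systems}, PhD thesis, Stanford University.
\item Esparza, J., Ku\v{c}era, A. and Mayr, R. (2005). Quantitative analysis of probabilistic pushdown automata: expectations and variances, {\em Proc.\ LICS 2005}.
\item Etessami, K., Stewart, A. and Yannakakis, M. (2018). Greatest fixed points of probabilistic min/max polynomial equations, and reachability for branching Markov decision processes, {\em Information and Computation} {\bf 261}; arXiv:1502.05533.
\item Etessami, K., Wojtczak, D. and Yannakakis, M. (2008). Recursive stochastic games with positive rewards, {\em Proc.\ ICALP 2008}.
\item Etessami, K. and Yannakakis, M. (2015). Recursive Markov decision processes and recursive stochastic games, {\em Journal of the ACM} {\bf 62}(2).
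\item Harris, T. E. (1963). {\em The Theory of Branching Processes}, Springer.
\item Hordijk, A. and Kallenberg, L. C. M. (1979). Linear programming and Markov decision chains, {\em Management Science} {\bf 25}, 352--362.
\item Kelmendi, E., Kr\"amer, J., K\v{r}et\'{\i}nsk\'y, J. and Weininger, M. (2018). Value iteration for simple stochastic games: stopping criterion and learning algorithm, {\em Proc.\ CAV 2018}.
\item Spear, S. E. and Srivastava, S. (1987). On repeated moral hazard with discounting, {\em Review of Economic Studies} {\bf 54}, 599--617.
\item Stidham, S. and Weber, R. R. (1989). Monotonic and insensitive optimal policies for control of queues with undiscounted costs, {\em Operations Research} {\bf 37}, 611--625.
\item Tarski, A. (1951). {\em A Decision Method for Elementary Algebra and Geometry}, University of California Press.
\item Wijngaard, J. and Stidham, S. (1986). Forward recursion for Markov decision processes with skip-free-to-the-right transitions, Part I, {\em Mathematics of Operations Research} {\bf 11}, 295--308.
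\item Yeung, R. W. and Sengupta, B. (1994). Matrix product-form solutions for Markov chains with a tree structure, {\em Advances in Applied Probability} {\bf 26}, 965--987.
\end{list}}

\end{document}
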